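# Sharp restricted isometry thresholds of transformed Schatten-1 minimization for exact low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank matrix recovery seeks a matrix of least rank that is consistent with given linear measurements. The transformed Schatten-1 (TS1) penalty is a nonconvex surrogate of the rank, and it approaches the rank as its parameter $a$ decreases. However, its known restricted isometry guarantees are no better than those of the nuclear norm, and several of them require $a$ to be large. This paper determines how the recovery threshold depends on $a$. We prove that a matrix of rank $K$, with smallest nonzero singular value $\sigma_K$, is the unique solution of both rank minimization and TS1 minimization whenever
$$\delta_{2K}<\frac{\sigma_K+a}{\sigma_K+\sqrt2\,a}.$$
This bound exceeds the sharp nuclear norm bound $1/\sqrt2$ for every $a>0$ and tends to $1$ as $a\to0$. We obtain the corresponding bound at every order $k\ge4K/3$ and show that it cannot be improved uniformly in the rank. For $a\le\max\{K-1,1/2\}\,\sigma_K$, we also find the exact threshold for each fixed rank, order and matrix size. The same conditions give error bounds for noisy measurements and for the regularized model.

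**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty function · Restricted isometry property · Sharp threshold · Equivalence

## 1 Introduction

Many tasks in collaborative filtering, imaging and system identification require a low-rank matrix to be reconstructed from a few linear measurements. Their basic model is
$$\min_{X\in\mathbb R^{m\times n}}\operatorname{rank}(X)\quad \text{s.t.}\quad\mathcal A(X)=b,\tag{1}$$
where $m\le n$, the map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear, and $b=\mathcal A(X_0)$ for an unknown matrix $X_0$ of rank $K\ge1$.

Since (1) is intractable in general, the rank is often replaced by the nuclear norm [1]. This relaxation is well understood in terms of the restricted isometry constant $\delta_k(\mathcal A)$. Writing $t=k/K$, Cai and Zhang [2] proved that it recovers $X_0$ if
$$\delta_k(\mathcal A)<\sqrt{(t-1)/t},\qquad t\ge4/3,\tag{2}$$
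and that this bound is sharp as $K\to\infty$. For $2\le k<4K/3$ the sharp bound is $t/(4-t)$ [3]. The same thresholds were recently established for the rank-restricted matrix LASSO [4].

Concave functions of the singular values approximate the rank more closely. For the homogeneous $\ell_q$ penalty on vectors, sharp restricted isometry bounds were studied in [5, 6]. For general concave penalties, null space conditions show that all matrices of rank at most $K$ are recovered whenever the nuclear norm recovers them all; see [7] for vectors and [8–10] for matrices. There are also recovery results for penalties close to the counting function. They are asymptotic [8], or use parameters that depend on the particular operator and data [11].

The TS1 penalty of Zhang, Yin and Xin [12] is
$$T(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\qquad\rho_a(s)=\frac{(a+1)s}{a+s},\qquad a>0,\tag{3}$$
where $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values. It leads to the problem
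$$\min_X T(X)\quad\text{s.t.}\quad\mathcal A(X)=b\tag{4}$$
and to the regularized problem
$$\min_X\ \tfrac12\|\mathcal A(X)-b\|_2^2+\lambda T(X).\tag{5}$$
Restricted isometry conditions for this penalty were given in [13] for vectors and in [14, 15] for matrices. A two-parameter vector extension is treated in [16]. Our starting point is the main theorem of Wang et al. [15, Theorem 3]. It states that if
$$\delta_J(\mathcal A)+\frac J{2K}\,\delta_{2K+J}(\mathcal A)<\frac J{2K}-1\tag{6}$$
for some $J>2K$, then (1) and (4) have the same solution for all sufficiently large $a$.

By the general results just mentioned, (6) can be replaced by (2), for every $a$. To our knowledge this is the best restricted isometry guarantee available for (4), and it shows no advantage over the nuclear norm. Zhang and Xin [13] already observed that their own condition fails to reflect the advantage seen in experiments. The obstacle is that $\rho_a$ is almost linear near zero, so a guarantee that covers arbitrarily small matrices cannot essentially improve on the convex one. A better bound must compare $a$ with the size of $X_0$.

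We determine the threshold as a function of $a/\sigma_K(X_0)$. The contributions are the following.

1. We find a necessary and sufficient null space condition for (4) to recover all matrices of rank $K$ with $\sigma_K\ge\mu$ (Theorem 1).
2. For every $a>0$ and $t\ge4/3$, we prove that (1) and (4) are equivalent below an explicit bound $\bar\delta$. It is the best possible bound depending only on $t$ and $a/\mu$, and it is strictly larger than (2) whenever $t>4/3$ (Theorem 3).
3. For $a\le\max\{K-1,1/2\}\,\mu$, we determine the exact threshold $\delta^*$ for each fixed $K,k,m,n$ (Theorem 3).
4. Under the same conditions, we bound the error for noisy data and for problem (5) (Theorem 4).

Section 2 collects the tools that we need. Section 3 proves the equivalence of (1) and (4) and the sharpness of the thresholds. Section 4 gives the error bounds, and Section 5 states what remains open.

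## 2 Background

Throughout, $K$ and $k$ are positive integers with
$$2K\le m\le n,\qquad 4K/3\le k<m,\qquad t=k/K.$$
In particular $k\ge2$. The omitted case $k=m$ is trivial, since $\delta_m(\mathcal A)<1$ makes $\mathcal A$ injective. We write $s_+=\max\{s,0\}$, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf 1_S$ for the indicator vector of a set $S$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

### 2.1 Restricted isometry and sparse representation

**Definition 1** The constant $\delta_k(\mathcal A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$$
whenever $\operatorname{rank}(X)\le k$.

The next fact is a form of the polytope representation used by Cai and Zhang [2].

**Lemma 1** *If the entries of $w\in[0,1]^m$ sum to an integer $\nu$, then $w$ is a convex combination of vectors $\mathbf 1_S$ with $S\subseteq\operatorname{supp}(w)$ and $|S|=\nu$.*

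*Proof* Consider the polytope of vectors in $[0,1]^m$ that are supported in $\operatorname{supp}(w)$ and have sum $\nu$. A point with one fractional entry has at least two, so it is not a vertex. □

### 2.2 Singular value inequalities

**Lemma 2** (Weyl and Mirsky; see [17]) *Let $X,Z\in\mathbb R^{m\times n}$. If $\operatorname{rank}(Z)\le l$, then $\sigma_i(X-Z)\ge\sigma_{i+l}(X)$ for $i+l\le m$. For arbitrary $Z$,*
$$\sum_i|\sigma_i(X)-\sigma_i(Z)|\le\|X-Z\|_*.$$

## 3 Equivalence of the minimizers of problem (1) and problem (4)

We first define the class of target matrices and the two thresholds.

**Definition 2** For $\mu>0$, let
$$\mathcal M=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)=K,\ \sigma_K(X)\ge\mu\},\qquad\theta=\frac a{a+\mu}.$$
Put $Q(p)=k-K+K\left(1+\frac p{K\theta}\right)^2$, and let
$$\bar R=\max_{p\in[0,\infty)}\frac{2K+p-k}{Q(p)},\qquad R^*=\max_{p\in\{0,1,\dots,m-2K\}}\frac{2K+p-k}{Q(p)}.\tag{7}$$
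The thresholds are
$$\bar\delta=\frac1{1+2\bar R},\qquad\delta^*=\frac1{1+2R^*}.$$

Any given $X_0$ of rank $K$ belongs to $\mathcal M$ for $\mu=\sigma_K(X_0)$. Since $k<m$, we have $0<R^*\le\bar R$, and so $\bar\delta\le\delta^*<1$.

**Lemma 3** *We have*
$$\bar\delta=\begin{cases}\dfrac t{4-t},&t\le\dfrac4{2+\theta},\\[3mm]\dfrac{t-1}{1-\theta+\sqrt{(t-2+\theta)^2+(t-1)\theta^2}},&t>\dfrac4{2+\theta}.\end{cases}\tag{8}$$
*Moreover $\bar\delta\ge\sqrt{(t-1)/t}$, with strict inequality if $t>4/3$. In particular $\bar R\le1/2$.*

*Proof* With $\zeta=1+p/(K\theta)\ge1$, the quotient in (7) equals
$$\frac{2-t+\theta(\zeta-1)}{t-1+\zeta^2}.\tag{9}$$
Its derivative has the sign of $\theta(t-1)+2(t-2+\theta)\zeta-\theta\zeta^2$. This quadratic has exactly one positive root, and its value at $\zeta=1$ is $(2+\theta)t-4$.

If $t\le4/(2+\theta)$, the maximum is therefore at $\zeta=1$, and $\bar R=(2-t)/t$. Otherwise it is at an interior point, where $\theta=2\bar R\zeta$. Substituting in (9) gives $4(t-1)\bar R^2+4(t-2+\theta)\bar R=\theta^2$. This proves (8).

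The same calculation with $\theta=1$ gives the value $\sqrt{(t-1)/t}\ge1/2$, and its unique maximizer has $\zeta>1$ when $t>4/3$. The remaining claims follow because (9) is nondecreasing in $\theta$, and strictly increasing when $\zeta>1$. □

The proof of the main theorem has three ingredients. Theorem 1 describes the matrices $H$ for which $T(X-H)\le T(X)$ for some $X\in\mathcal M$. Theorem 2 shows that the singular values of a matrix in $\ker\mathcal A$ must be spread out. Lemma 4 shows that the two properties are incompatible below the threshold.

**Definition 3** Let $H$ have singular values $h_1\ge\dots\ge h_m$. For $1\le i\le K$, put
$$h_i'=h_{2K+1-i},\qquad x_i=\max\{h_i,\mu\},\qquad y_i=x_i-h_i+h_i',$$
so that $h_i'\le y_i\le x_i$. Define
$$\Lambda(H)=\sum_{i>2K}\rho_a(h_i)-\sum_{i=1}^K\big(\rho_a(x_i)-\rho_a(y_i)\big).\tag{10}$$

**Theorem 1** *For every $H\in\mathbb R^{m\times n}$,*
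$$\min_{X\in\mathcal M}\big(T(X-H)-T(X)\big)=\Lambda(H).$$
*Hence (4) recovers every $X_0\in\mathcal M$ as its unique solution if and only if $\Lambda(H)>0$ for all nonzero $H\in\ker\mathcal A$.*

*Proof* Let $X\in\mathcal M$ have nonzero singular values $s_1\ge\dots\ge s_K\ge\mu$. As in the proof of the concave Mirsky inequality [10], we reduce to the functions $\phi(s)=\min\{s,c\}$ with $c>0$. Since
$$\rho_a(s)=\int_0^\infty\min\{s,c\}\,(-\rho_a''(c))\,dc$$
and $-\rho_a''>0$, the lower bound follows once we show that
$$\sum_i\phi(\sigma_i(X-H))\ge\sum_{i\le K}\phi(s_i)+\sum_{i\le K}\big(\phi(y_i)-\phi(x_i)\big)+\sum_{i>2K}\phi(h_i).\tag{11}$$

Let $l$ be the number of singular values of $X-H$ that exceed $c$, and let $Z$ be the rank-$l$ truncated singular value decomposition of $X-H$. The left side of (11) equals $lc+\|(X-Z)-H\|_*$. Since $\operatorname{rank}(X-Z)\le K+l$, Lemma 2 shows that it is at least
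$$lc+\sum_{i\le K-l}(s_{i+l}-h_i)_++\sum_{i>K+l}h_i.\tag{12}$$
If $l\ge K$, then (12) is at least $Kc+\sum_{i>2K}\phi(h_i)$. This gives (11), because $y_i\le x_i$.

If $l<K$, then $\sum_{K+l<i\le2K}h_i=\sum_{i\le K-l}h_i'$. For $i\le K-l$ we have $\max\{s_{i+l},h_i\}\ge x_i$. As $\phi$ is nondecreasing and $1$-Lipschitz,
$$(s_{i+l}-h_i)_++h_i'=\max\{s_{i+l},h_i\}-x_i+y_i\ge\phi(s_{i+l})-\phi(x_i)+\phi(y_i).$$
Sum over $i\le K-l$. Then use $lc\ge\sum_{i\le l}\phi(s_i)$, together with $\phi(y_i)\le\phi(x_i)$ for $i>K-l$. This gives (11).

It remains to attain the bound. Both $T$ and $\mathcal M$ are invariant under left and right orthogonal transformations. So it suffices to find $X\in\mathcal M$ and $X'$ such that $X-X'$ has the singular values of $H$ and $T(X')-T(X)=\Lambda(H)$.

For each $i\le K$, give $X$ and $X'$ the respective $2\times2$ diagonal blocks
$$x_i\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad y_i\begin{pmatrix}\cos^2\omega_i&\cos\omega_i\sin\omega_i\\\cos\omega_i\sin\omega_i&\sin^2\omega_i\end{pmatrix},$$
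where $x_iy_i\sin^2\omega_i=h_ih_i'$. Such an angle exists because $x_i\ge h_i$ and $y_i\ge h_i'$. The difference of the blocks is symmetric, with trace $h_i-h_i'$ and determinant $-h_ih_i'$. Its singular values are therefore $h_i$ and $h_i'$. Finally, put $X'_{ii}=h_i$ for $i>2K$, and let all remaining entries of both matrices be zero. □

The pairing of $h_i$ with $h_i'$ has no counterpart for vectors. A small rotation of $X_0$ leaves $T$ unchanged, yet it can produce a difference $H$ with $2K$ equal, arbitrarily small singular values.

**Definition 4** For $H\ne0$ and $v>0$, let
$$N(v)=\sum_ih_i\max\{h_i,v\},\qquad D(v)=kv^2+\sum_i(h_i^2-v^2)_+,\qquad\kappa(H)=\sup_{v>0}\frac{N(v)}{D(v)}.$$
The number $\kappa(H)$ does not change when $H$ is rescaled.

**Theorem 2** *Let $0<R\le1/2$. If $\ker\mathcal A$ contains a matrix $H\ne0$ with $\kappa(H)\le1+R$, then $\delta_k(\mathcal A)\ge1/(1+2R)$.*

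*Proof* We may assume that $\delta=\delta_k(\mathcal A)<1$, so that $\operatorname{rank}(H)>k$. Then $N(v)/D(v)>1$ for small $v$. This ratio tends to $1$ as $v\to0$ and to $0$ as $v\to\infty$. Its supremum $\kappa=\kappa(H)\in(1,3/2]$ is therefore attained, and after rescaling $H$ it is attained at $v=1$.

Put $\gamma=2\delta/(1+\delta)$. It suffices to prove $\gamma\ge1/\kappa$, which is equivalent to $\delta\ge1/(2\kappa-1)$.

*Step 1: choice of an index.* Let
$$L_j=\sum_{i>j}h_i,\qquad\eta_j=L_j-2\kappa(k-j).$$
Let $j_-$ be the number of indices with $h_i>1$, and $j_+$ the number with $h_i\ge1$. The function $N(v)-\kappa D(v)$ is maximal at $v=1$. Its right and left derivatives there are $\eta_{j_-}\le0$ and $\eta_{j_+}\ge0$. Hence there is an integer $j\in[j_-,j_+]$ for which one of the following holds:

- (A) $\eta_j=0$;
- (B) $j<j_+$ and $\eta_j<0<\eta_{j+1}$.

Put $E=\sum_{i\le j}h_i^2$, $\nu=k-j$ and $D=D(1)$. Then
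$$D=E+\nu,\qquad E+L_j=\kappa D.\tag{13}$$
Since $L_k>0$, we have $\eta_i>0$ for all $i\ge k$, so $\nu\ge1$. If $j=0$, then (13) gives $\eta_0=-\kappa k<0$ and, in case (B), $\eta_1=-1-\kappa(k-2)<0$. Neither case could then occur. Thus $j\ge1$ and $E\ge1$.

*Step 2: a bilinear form.* Following [18], we restrict $\mathcal A$ to the singular directions of $H$. Write $H=U\operatorname{Diag}(h)V^T$, where $h=(h_1,\dots,h_m)$ and $U,V$ have $m$ orthonormal columns. For $u,z\in\mathbb R^m$, set
$$Au=\mathcal A(U\operatorname{Diag}(u)V^T),\qquad B(u,z)=\langle u,z\rangle-\frac{\langle Au,Az\rangle}{1+\delta}.$$
Then $B(z,h)=\langle z,h\rangle$ for all $z$, and $0\le B(u,u)\le\gamma\|u\|_2^2$ for $k$-sparse $u$.

Call a pair $(\bar u,z)$ *admissible* if $\bar u$ is a convex combination of vectors $u$ such that $\|u\|_2^2=D$ and both $u$ and $u-z$ are $k$-sparse. For each such $u$,
$$B(z,2u-z)=B(u,u)-B(u-z,u-z)\le\gamma D.$$
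By averaging, every admissible pair satisfies
$$B(z,2\bar u-z)\le\gamma D.\tag{14}$$
Let $g=(h_1,\dots,h_j,0,\dots,0)$ and $f=g/E$, so that $\langle f,h\rangle=1$.

*Step 3: case (A).* Here $L_j=2\kappa\nu$. By Lemma 1, the pair
$$\bar u=g+\frac{h-g}{2\kappa},\qquad z=Df$$
is admissible. From (13) we get $D/E=2-1/\kappa$, and so $2\bar u-z=h/\kappa$. Inequality (14) becomes $D/\kappa\le\gamma D$, as required.

*Step 4: case (B).* Here $h_{j+1}=1$. Let $e$ be the $(j+1)$th coordinate vector, and put
$$w=h-g-e,\qquad L=L_{j+1},\qquad\Delta=e-f.$$
The vector $\Delta$ is $k$-sparse and orthogonal to $h$. Condition (B) says that $2\kappa(\nu-1)<L<2\kappa\nu-1$, so
$$\pi:=\nu-\frac L{2\kappa}\in\Big(\frac1{2\kappa},1\Big).$$
Define
$$c_0=\frac\nu L,\quad c_1=\frac{\nu-1}L,\quad\bar u_0=g+c_0w,\quad\bar u_1=g+e+c_1w,\quad z_\tau=Df+\tau\Delta.$$
The entries of $c_0w$ and $c_1w$ lie in $[0,1]$. This is clear for $\nu=1$, and for $\nu\ge2$ it follows from $L>2(\nu-1)\ge\nu$. By Lemma 1, the following pairs are admissible:

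- $(\bar u_0,z_0)$;
- $(\bar u_1,z_\tau)$, for every real $\tau$;
- $(\bar u_0,z_1)$, if $\nu=1$.

For the last pair, note that $z_1=g+e$, so the differences $u-z_1$ are $2$-sparse.

Put $\psi_0=-c_0$ and $\psi_1=1-c_1$. Using $w=h-(E+1)f-\Delta$ and $E+1+L=\kappa D$, we find
$$\bar u_i=c_ih+D(1-\kappa c_i)f+\psi_i\Delta\qquad(i=0,1).$$
For an admissible pair $(\bar u_i,z_\tau)$, inequality (14) therefore reads
$$2c_iD+D^2(1-2\kappa c_i)B(f,f)+2D(\psi_i-\kappa c_i\tau)B(f,\Delta)+\tau(2\psi_i-\tau)B(\Delta,\Delta)\le\gamma D.\tag{15}$$

We average (15) over a random admissible pair in which $i=1$ has probability $\pi$. Then $\mathbb E[c_i]=1/(2\kappa)$ and $\mathbb E[\psi_i]=\pi-1/(2\kappa)$. Suppose that the distribution also satisfies
$$\kappa\,\mathbb E[c_i\tau]=\pi-\frac1{2\kappa},\qquad\mathbb E[\tau(2\psi_i-\tau)]\ge0.\tag{16}$$
The second and third terms of (15) then average to zero. The fourth has a nonnegative average, since $B(\Delta,\Delta)\ge0$. We again obtain $D/\kappa\le\gamma D$. It remains to arrange (16).

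Suppose first that $\nu\ge2$. Let $\epsilon=(1-\pi)/(\nu-1)$, so that $2\kappa c_1=1/(1+\epsilon)$ and $0<\pi\le1-\epsilon$. Take $(\bar u_0,z_0)$ with probability $1-\pi$ and $(\bar u_1,z_\tau)$ with probability $\pi$, where
$$\tau=2(1+\epsilon)\Big(1-\frac1{2\kappa\pi}\Big)>0.$$
The equality in (16) holds by substitution. The inequality holds because $2\kappa\le3$ and
$$\kappa(2\psi_1-\tau)=\frac{1+\epsilon}\pi-\frac1{1+\epsilon}-2\kappa\epsilon\ge\frac{3\epsilon+\epsilon^2}{1-\epsilon^2}-3\epsilon\ge0.$$

Suppose next that $\nu=1$. Then $c_1=0$, $\psi_1=1$, and $L=(\kappa-1)(E+1)\ge2(\kappa-1)$. Hence $\xi:=2\kappa\pi=2\kappa-L$ lies in $(1,2]$. Put
$$\beta=\frac{L(\xi-1)}{2\kappa^2},\qquad\text{so that}\qquad0<\beta\le\frac L{2\kappa}=1-\pi.$$
Take $(\bar u_1,z_1)$, $(\bar u_0,z_1)$ and $(\bar u_0,z_0)$ with probabilities $\pi$, $\beta$ and $1-\pi-\beta$. Then $\kappa\,\mathbb E[c_i\tau]=\kappa\beta/L=\pi-1/(2\kappa)$, and
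$$\mathbb E[\tau(2\psi_i-\tau)]=\pi-\beta\Big(1+\frac2L\Big)=\frac{(2-\xi)(1+\kappa-\xi)}{2\kappa^2}\ge0.$$
Thus (16) holds in both cases. □

We now bound $\kappa(H)$ when $\Lambda(H)\le0$. The finer bound requires
$$a\le\max\{K-1,\ 1/2\}\,\mu.\tag{17}$$

**Lemma 4** *Let $H\ne0$ and $\Lambda(H)\le0$. Then $\kappa(H)\le1+\bar R$. If (17) holds, then $\kappa(H)\le1+R^*$.*

*Proof* Dividing $H$, $\mu$ and $a$ by $a$, we may assume that $a=1$. Put $\varphi(s)=s/(1+s)$ and $q=1-\theta=\theta\mu$. Fix $v>0$ and define
$$U_i=\Big(\frac{h_i}v-1\Big)_+\ \ (i\le K),\qquad Y=\theta\Big(K\sum_{i\le K}(1+U_i)^2\Big)^{1/2},\qquad P=\Big(\sum_{i>K}\min\Big\{\frac{h_i}v,1\Big\}-K\Big)_+.$$
Then $P\le m-2K$. Write $P=p+\alpha$, with $p$ an integer and $0\le\alpha<1$, and let $Z_0=K\theta+P$. Since $N(v)-D(v)=v\sum_i\min\{h_i,v\}-kv^2$, we have
$$\frac{N(v)-D(v)}{v^2}\le2K+P-k,\qquad\frac{D(v)}{v^2}\ge k-K+\frac{Y^2}{K\theta^2}.\tag{18}$$
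If $P=0$, then $Y\ge K\theta$ gives $D(v)\ge v^2Q(0)$, and hence $N(v)\le(1+R^*)D(v)$. Assume from now on that $P>0$.

*Step 1: the bound for all $a$.* A concave function on a polytope attains its minimum at a vertex. Applying this to the vectors with entries in $[0,v]$ and sum $(K+P)v$ gives
$$\sum_{i>K}\varphi(\min\{h_i,v\})\ge(K+p)\varphi(v)+\varphi(\alpha v).\tag{19}$$
For $i\le K$, the function $s\mapsto\varphi(\min\{s,v\})-\varphi(x_i-h_i+s)$ is nondecreasing on $[0,v]$ and nonincreasing afterwards. Its maximum on $[0,h_i]$ is attained at $s=\min\{h_i,v\}=h_i-vU_i$. Therefore
$$\varphi(\min\{h_i',v\})-\varphi(y_i)\le\varphi(v)-\varphi(x_i-vU_i).$$
Combining this with (19) and $\Lambda(H)\le0$, we obtain
$$p\varphi(v)+\varphi(\alpha v)\le\sum_{i\le K}\big(\varphi(x_i)-\varphi(x_i-vU_i)\big).$$
After division by $v$, this is
$$\frac p{1+v}+\frac\alpha{1+\alpha v}\le\sum_{i\le K}\frac{U_i}{(1+x_i)(1+x_i-vU_i)}.\tag{20}$$
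Let $w_i$ be $1+v$ times the $i$th summand on the right. Put $W=\sum_iw_i$ and $Z=K\theta+W$. Then
$$W\ge p+\frac{\alpha(1+v)}{1+\alpha v}=P+\frac{\alpha(1-\alpha)v}{1+\alpha v}.\tag{21}$$
We have $1+x_i\ge1/\theta$, and $x_i-vU_i\ge v$ whenever $U_i>0$. Thus $w_i\le\theta U_i$, and the Cauchy–Schwarz inequality gives
$$Y\ge Z\ge Z_0.\tag{22}$$
By (18), $D(v)\ge v^2Q(P)$, and so $N(v)\le(1+\bar R)D(v)$. This proves the first assertion.

For the second assertion, it suffices to show that
$$Y^2\ge Z_0^2+\alpha(1-\alpha)=(1-\alpha)(K\theta+p)^2+\alpha(K\theta+p+1)^2.\tag{23}$$
Indeed, (23) gives $D(v)/v^2\ge(1-\alpha)Q(p)+\alpha Q(p+1)$. We have $p\le m-2K$, and also $p+1\le m-2K$ if $\alpha>0$. So (7) and (18) yield $N(v)\le(1+R^*)D(v)$.

*Step 2: the case $K\ge2$.* Here (17) means that $Kq\ge1$. We claim that
$$\theta^2(1+U_i)^2\ge(\theta+w_i)^2+\frac{w_i\big(q-v(\theta+w_i)\big)}{1+v}.\tag{24}$$
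Let $s=\theta+v(\theta+w_i)$, so that the last term equals $w_i(1-s)/(1+v)$. If $s\ge1$, the claim follows from $\theta U_i\ge w_i$.

Suppose that $s<1$. The definition of $w_i$ gives $w_i(1/\theta-vU_i)\le\theta(1+v)U_i$, that is, $\theta U_i\ge w_i/s$. Since $s\le(1+v)(\theta+w_i)$,
$$\theta^2(1+U_i)^2-(\theta+w_i)^2\ge2(\theta+w_i)\frac{w_i(1-s)}s\ge\frac{w_i(1-s)}{1+v}.$$
This proves (24).

The right side of (24) is a convex quadratic function of $w_i$. Jensen's inequality and (22) therefore give
$$Y^2\ge Z^2+\frac W{1+v}(Kq-vZ)_+.$$
By (21), both $(Z-Z_0)/v$ and $W/(1+v)$ are at least $\alpha(1-\alpha)/(1+\alpha v)$. Consequently
$$Y^2-Z_0^2\ge\frac{\alpha(1-\alpha)}{1+\alpha v}\big(vZ_0+vZ+(Kq-vZ)_+\big)\ge\alpha(1-\alpha)\frac{Kq+vZ_0}{1+\alpha v}.$$
As $Kq\ge1$ and $Z_0\ge\alpha$, this proves (23).

*Step 3: the case $K=1$.* Here (17) means that $q\ge2\theta$. We may assume that $Y<\theta+p+1$, since otherwise (23) is immediate.

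By (20) we have $U_1>0$, so $v':=x_1/(1+U_1)\ge v$. Replacing $v$ by $v'$ in (20), with $U_1$ fixed, does not increase the left side or decrease the right side. Since $x_1-v'U_1=v'$ and $Yv'=\theta x_1\ge q$, we get
$$Y-Z_0=\theta U_1-P\ge\frac{\alpha(1-\alpha)v'}{1+\alpha v'}\ge\frac{\alpha(1-\alpha)q}{Y+\alpha q}.$$
Multiplying by $Y+Z_0$ gives
$$Y^2-Z_0^2\ge\alpha(1-\alpha)\Big(1-\frac{\theta Y-q(\theta+p)}{Y+\alpha q}\Big).\tag{25}$$
If $p\ge1$, then $\theta Y\le2\theta(\theta+p)\le q(\theta+p)$, and (23) follows.

If $p=0$, then $\theta Y-q\theta\le2\theta^2$ and $Y\ge\alpha$. So (25) gives $Y^2\ge\alpha(1+\theta)^2-(1-\alpha)\theta^2$. Since $k\ge2$, (18) now yields
$$D(v)\ge v^2\alpha Q(1),\qquad N(v)-D(v)\le v^2\alpha(3-k).$$
As $m\ge3$, we have $3-k\le R^*Q(1)$. Hence $N(v)\le(1+R^*)D(v)$ in this case too. □

We can now prove the main theorem.

**Theorem 3** *Let $a,\mu>0$, $2K\le m\le n$ and $4K/3\le k<m$.*

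1. *If $\delta_k(\mathcal A)<\bar\delta$, then every $X_0\in\mathcal M$ is the unique solution of both (1) and (4) with $b=\mathcal A(X_0)$.*
2. *If (17) holds, the same conclusion follows from $\delta_k(\mathcal A)<\delta^*$.*
3. *For every $a>0$, there exist a linear map $\mathcal A$ with $\delta_k(\mathcal A)=\delta^*$ and a matrix $X_0\in\mathcal M$ that is not the unique solution of (4). Under (17), $\delta^*$ is therefore the exact threshold.*
4. *For fixed $t$ and $a/\mu$, the infimum of $\delta^*$ over all admissible $K,k,m$ with $k/K=t$ equals $\bar\delta$. Hence no larger bound depending only on $t$ and $a/\mu$ is valid in part 1.*

*Proof* Let $R=\bar R$ in part 1 and $R=R^*$ in part 2. By Lemma 3, $0<R\le1/2$. If some nonzero $H\in\ker\mathcal A$ had $\Lambda(H)\le0$, then Lemma 4 and Theorem 2 would give $\delta_k(\mathcal A)\ge1/(1+2R)$, contrary to the hypothesis. By Theorem 1, $X_0$ is thus the unique solution of (4).

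Every $H$ of rank at most $2K$ has $\Lambda(H)\le0$, so $\ker\mathcal A$ contains no such nonzero matrix. Hence $X_0$ is also the unique solution of (1).

For part 3 we use a map with a one-dimensional kernel, a device due to Davies and Gribonval [5] and also used in [2]. Let $p$ attain $R^*$, so that $k<2K+p\le m$. Put $\zeta=1+p/(K\theta)$ and $v=\mu/\zeta$. Define the $m\times n$ diagonal matrices
$$X_0=\operatorname{Diag}(\underbrace{\mu,\dots,\mu}_K,0,\dots,0),\qquad X_1=\operatorname{Diag}(\underbrace{0,\dots,0}_K,\underbrace{v,\dots,v}_{K+p},0,\dots,0).$$
Since $a\zeta+\mu=(a+\mu)(1+p/K)$, we have $T(X_1)=T(X_0)$. Let $H=X_0-X_1$, identify $\mathbb R^{m\times n}$ with $\mathbb R^{mn}$, and set
$$\mathcal A(X)=\sqrt{1+\delta^*}\,\Big(X-\frac{\langle X,H\rangle}{\|H\|_F^2}H\Big).$$
Then $\mathcal A(X_1)=\mathcal A(X_0)$, so $X_0$ is not the unique solution of (4).

By von Neumann's trace inequality, the maximum of $\langle X,H\rangle^2$ over matrices of rank at most $k$ with $\|X\|_F=1$ is
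$$\sum_{i\le k}\sigma_i(H)^2=v^2Q(p)=\frac{\|H\|_F^2}{1+R^*}.$$
On these matrices $\|\mathcal A(X)\|_2^2$ is therefore at most $1+\delta^*$, and its minimum is $(1+\delta^*)R^*/(1+R^*)=1-\delta^*$. Thus $\delta_k(\mathcal A)=\delta^*$.

For part 4, note that $R^*$ is the maximum of (9) over a grid that starts at $\zeta=1$ and has spacing $1/(K\theta)$. Let $K\to\infty$ with $tK$ an integer and $m/K\to\infty$. Then $R^*\to\bar R$. □

**Remark 1** Theorem 3 contains [15, Theorem 3]. Indeed, with $k=2K+J$, condition (6) implies
$$\delta_k(\mathcal A)<1-\frac{2K}J<1-\frac Kk<\sqrt{\frac{t-1}t}\le\bar\delta.$$
So the conclusion holds for every $a>0$. By Lemma 3, the theorem also strictly improves (2) for every $X_0$, every $a>0$ and every $t>4/3$.

**Remark 2** For $k=2K$, formula (8) becomes
$$\bar\delta=\frac{\mu+a}{\mu+\sqrt2\,a}.$$
Write $\delta=\delta_{2K}(\mathcal A)$. If $\delta\le1/\sqrt2$, then (1) and (4) are equivalent for every $a$. If $1/\sqrt2<\delta<1$, they are equivalent for
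$$0<a<\frac{1-\delta}{\sqrt2\,\delta-1}\,\sigma_K(X_0).$$
This range depends neither on the rank nor on the matrix size.

At a fixed rank, small $a$ gives more. If $K\theta\le1$, the integer maximum in (7) is attained at $p=1$, and
$$\delta^*=1-\frac{2K\theta^2}{1+2K\theta+2K(K+1)\theta^2}.$$
As $a/\mu\to0$, the gap $1-\delta^*$ is thus quadratic in $a/\mu$, whereas $1-\bar\delta$ is linear. Table 1 lists some values.

**Table 1** Bounds on $\delta_{2K}$ for $m>2K$, rounded to four decimals

| $a/\mu$ | Bound (2) | $\bar\delta$, all ranks | $\delta^*$, $K=2$ | $\delta^*$, $K=1$ |
|---|---|---|---|---|
| $1/2$ | 0.7071 | 0.8787 | 0.8788 | 0.8947 |
| $1/4$ | 0.7071 | 0.9235 | 0.9298 | 0.9487 |
| $1/9$ | 0.7071 | 0.9602 | 0.9737 | 0.9839 |

**Remark 3** Let $t<2$. Repeating the construction of part 3 with $p=0$, and with $t/(4-t)$ in place of $\delta^*$, gives two members of $\mathcal M$ with the same measurements and $\delta_k(\mathcal A)=t/(4-t)$. No recovery method can therefore have a larger threshold.

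By (8), TS1 minimization reaches this limit for $4/3<t<2$ as soon as
$$a\le\frac{4-2t}{3t-4}\,\mu.$$
For $2\le k<4K/3$ the nuclear norm already reaches it [3], so nothing can be gained at the orders that we have excluded.

## 4 The regularized problem and its error analysis

It is shown in [15, Theorem 4] that minimizers of (5) accumulate at minimizers of (4) as $\lambda\to0$. The conditions of Theorem 3 give an explicit rate, and also stability under noise. The proof perturbs the measurement map, in the spirit of the link between robustness and perturbed null spaces in [19].

**Theorem 4** *Let $\hat\delta=\delta^*$ if (17) holds, and $\hat\delta=\bar\delta$ otherwise. Suppose that $\delta=\delta_k(\mathcal A)<\hat\delta$ and $X_0\in\mathcal M$.*

1. *If $\|\mathcal A(X_0)-b\|_2\le\varepsilon$, then every minimizer $X$ of $T$ subject to $\|\mathcal A(X)-b\|_2\le\varepsilon$ satisfies*
$$\|X-X_0\|_F\le\frac{4\varepsilon}{\hat\delta-\delta}.$$
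2. *If $b=\mathcal A(X_0)$ and $\lambda>0$, then every minimizer $X$ of (5) satisfies*
$$\|X-X_0\|_F\le\frac{8(a+1)\sqrt K}{(a+\mu)(\hat\delta-\delta)^2}\,\lambda.$$

*Proof* In both parts $T(X)\le T(X_0)$. Let $H=X_0-X$, which we may assume is nonzero, and put $\eta=\|\mathcal A(H)\|_2/\|H\|_F$. We claim that
$$\eta\ge(\hat\delta-\delta)/2.\tag{26}$$
Suppose not, and consider
$$\mathcal A'(Z)=\mathcal A(Z)-\frac{\langle Z,H\rangle}{\|H\|_F^2}\mathcal A(H).$$
If $\operatorname{rank}(Z)\le k$ and $\|Z\|_F=1$, then $\|\mathcal A'(Z)\|_2$ lies between $l=\sqrt{1-\delta}-\eta>0$ and $u=\sqrt{1+\delta}+\eta$. We have $u^2-l^2\le2\delta+4\eta$ and $u^2+l^2\ge2$. A suitable multiple of $\mathcal A'$ therefore has restricted isometry constant at most
$$\frac{u^2-l^2}{u^2+l^2}\le\delta+2\eta<\hat\delta.$$
But $\mathcal A'(X)=\mathcal A'(X_0)$ and $T(X)\le T(X_0)$, which contradicts Theorem 3. This proves (26).

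Part 1 follows from (26) and $\|\mathcal A(H)\|_2\le2\varepsilon$. For part 2, optimality and Theorem 1 give
$$\frac12\|\mathcal A(H)\|_2^2\le-\lambda\Lambda(H)\le\lambda\sum_{i\le K}\frac{a(a+1)(x_i-y_i)}{(a+x_i)(a+y_i)}\le\lambda\,\frac{a+1}{a+\mu}\sqrt K\,\|H\|_F,$$
where we used $x_i\ge\mu$ and $x_i-y_i\le h_i$. Together with (26), this is the stated bound. □

## 5 Conclusion and future work

We have determined how the restricted isometry threshold of TS1 minimization depends on the ratio of $a$ to the smallest nonzero singular value of the target. The optimal rank-independent threshold is (8), for every $a>0$. At all orders above $4K/3$ it is strictly larger than the nuclear norm threshold. In the range (17), the exact threshold for each fixed rank and matrix size is $\delta^*$.

Two questions remain open. First, outside the range (17), we have located the threshold at a fixed rank only within the interval $[\bar\delta,\delta^*]$. Second, our guarantees concern global minimizers, as does the equivalence theorem of [15]. We do not know under which restricted isometry conditions thresholding algorithms, such as those of [12, 15], reach these minimizers.
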